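# Low-Rank Single-Index Bandits with Large Menus: Sharp Dependence on the Menu Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank single-index bandits with a monotone link admit square-root regret, but the available bounds leave the dependence on the menu size $K$ undetermined. We find the correct power of $K$. Let $D$ be the structural dimension, $N$ the ambient dimension, and $\Lambda$ the ratio of the link's Lipschitz constant to its Stein signal floor. For large menus and horizons, and $D\ge\log^6K$, the worst-case minimax regret over regular sub-Gaussian designs is
$$\widetilde\Theta\big(\min\{\Lambda^{2/3}K^{1/6},\,K^{1/2}\}\sqrt{DT}\big).$$
This holds for matrices and for transformed-slice tensors. When the sub-Gaussian bound is replaced by a covariance bound, the lower bound rises to $\widetilde\Omega(K^{1/3}\sqrt{DT})$. For fixed $\Lambda$ we match it up to logarithms and a factor $(N/D)^{1/3}$. The lower bounds hold with a disclosed link, Gaussian noise, and a positive signal under every greedy selection law. The upper bounds allow an unknown link and finite-variance noise, and need a signal only under the base law.

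## 1 Introduction

In a single-index bandit, the learner chooses one of $K$ fresh candidates and receives a noisy value of $f(\langle X,\Theta_*\rangle)$, with $f$ and $\Theta_*$ unknown. Liu, Kang, and Lee (2026) study low-rank matrix and tensor parameters under a known candidate law whose entries may be dependent. For monotone links and fixed $K$, they show that the optimal regret is of order $\sqrt{DT}$, up to logarithms. Their upper and lower bounds differ by $K^2\sqrt{1+K/d}$, where $d$ is the larger matrix side, and they leave open how much of this factor is necessary.

There are two natural guesses. Linear bandits with independent menus pay only logarithmically for $K$, and a positive Stein signal makes the model resemble a linear one. General policy learning pays $\sqrt K$. Which behavior holds when the density is regular and every greedy rule sees a positive average slope?

Neither does. The table gives the coefficient of $\sqrt{DT}$ in the worst case over designs, with model constants fixed and logarithms omitted.

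| Design bound | Liu et al., lower | Liu et al., upper | Our lower | Our upper |
|---|---|---|---|---|
| Sub-Gaussian | $1/K$ | $\sqrt{K(1+K/d)}$ | $K^{1/6}$ | $K^{1/6}$ |
| Covariance | $1/K$ | $K\sqrt{1+K/d}$ | $K^{1/3}$ | $\min\{(KN/D)^{1/3},K^{1/2}\}$ |

Both exponents come from one property of regular densities. A bounded score moment allows probability $\alpha$ to sit in an extreme slab of width about $\sqrt\alpha$, but not in a much thinner one. Our lower bounds place the competitive candidates in such a slab. Our policy uses the converse: whenever many candidates remain competitive, uniform exploration is cheap.

### 1.1 Related Work

**Single-index bandits.** Kang et al. (2026) introduce Stein-based policies for monotone links. Their regret bound scales as $K^{3/2}$ in general and as $\sqrt{\log K}$ for Gaussian candidates. Liu et al. (2026) is the closest work; we adopt its model and use its paired estimators. Its lower bound holds for each admissible design, whereas ours construct worst-case designs. Dey, Bhore, and Ghosh (2026) treat nonmonotone links, for which the horizon rate is $T^{2/3}$.

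**Dependence on the number of actions.** Linear rewards with oblivious menus have regret $\widetilde O(\sqrt{NT})$, with logarithmic dependence on $K$ (Li, Wang, and Zhou, 2019). Jin (2026) proves a $K^{1/4}$ lower bound for linear rewards with adaptively chosen menus; our menus are iid. EXP4 has regret $O(\sqrt{KT\log|\Pi|})$ against a finite policy class $\Pi$ (Auer et al., 2002). We run a clipped version on shortlists, with a bonus of the kind used by Beygelzimer et al. (2011).

**Lower-bound constructions.** Hao, Lattimore, and Wang (2020) use informative but costly actions in sparse linear bandits. Dong, Yang, and Ma (2021) hide a rewarding cap behind a flat link. Our construction uses both ideas. The additional difficulty is to keep the score moment bounded and the Stein signal positive for every ranking direction.

## 2 Preliminaries

### 2.1 Problem Setting

Actions are $d_1\times d_2\times q$ arrays with $N=d_1d_2q$ entries. Matrices have $q=1$, and higher-order tensors are handled by grouping their trailing modes. In round $t\le T$, the learner sees $K\ge3$ candidates $X_{t,1},\dots,X_{t,K}$, drawn iid from a known density $p$ independently of the past $\mathcal F_{t-1}$. It chooses an index $a_t$ and observes
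$$y_t=f_{t,a_t}+\eta_t,\qquad f_{t,a}=f(\langle X_{t,a},\Theta_*\rangle).$$
The noise is a fresh draw from a fixed law that may depend on the chosen action. It has mean zero and variance at most $\sigma^2$. The link $f$ is nondecreasing and $L_f$-Lipschitz. The regret is $R_T=\sum_t r_t$, where $r_t=\max_af_{t,a}-f_{t,a_t}$.

The letters $c,C$ denote positive universal constants. We put $\iota=\log(NKT)$, and tildes hide powers of $\iota$.

### 2.2 Low-Rank Structure

Let $\mathcal T_U$ apply a known orthogonal matrix $U$ along the third mode. The parameter belongs to
$$\mathcal C=\big\{\Theta:\ \|\operatorname{vec}\Theta\|_1\le B,\ \operatorname{rank}((\mathcal T_U\Theta)^{(j)})\le\rho_j\ \text{ for } j\le q\big\},$$
where $(j)$ indexes frontal slices and $0\le\rho_j\le\min(d_1,d_2)$. Put $d=\max(d_1,d_2)$ and $D=d\sum_j\rho_j$, and assume $D\ge1$. Then $D\le N$. Rank-$r$ matrices have $D=dr$, and vectors have $D=N$.

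### 2.3 Score Function and Assumptions

**Assumption 2.1 (Admissible design).** The density $p$ is supported in $\{\|X\|_{\max}<A\}$, and its extension by zero lies in $W^{1,1}(\mathbb R^N)$. Its score $S^p=-\nabla\log p$ satisfies $\mathbb E_p\langle v,S^p(X)\rangle^2\le M$ for every unit-Frobenius $v$.

Write $V=2L_f^2A^2B^2+\sigma^2$, so that $r_t\le\sqrt{2V}$. Let $m$ and $\Sigma$ be the mean and covariance of $p$. Let $\nu$ satisfy
$$\mathbb E_pe^{\langle X-m,Z\rangle}\le e^{\nu^2\|Z\|_F^2/2}\quad\text{for all }Z.$$
Liu et al. write this certificate as $\nu=A\kappa_X$. Their two monotone regret bounds depend on the scale-free design factors
$$\varkappa=M\|\Sigma\|_{\rm op},\qquad \tau=\nu\sqrt M .$$
We have $1\le\varkappa\le\tau^2$, the first inequality being the Cramér–Rao bound.

For a unit direction $v$, let $p^v$ be the law of the candidate that maximizes $\langle v,\cdot\rangle$ in a menu. Put $p^0=p$.

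**Condition 2.2 (Selected-design signal).** If $\Theta_*\ne0$, then $\mathbb E_{p^v}f'(\langle X,\Theta_*\rangle)\ge\mu_{\min}>0$ for $v=0$ and for every unit $v$.

Set $\Lambda=L_f/\mu_{\min}\ge1$, and let $\mu_*$ be the signal at $v=0$. Let $\mathfrak R_T(p)$ be the minimax expected regret over parameters in $\mathcal C$, links, and noise laws satisfying these conditions. This is the monotone model of Liu et al.

## 3 Methods

### 3.1 Confidence Intervals for the Index

Regret vanishes if $\Theta_*=0$, so assume $\Theta_*\neq0$. Define $z(x)=\mu_*\langle x-m,\Theta_*\rangle$. If $\mu_*\ge\mu_{\min}$, then
$$f(\langle x,\Theta_*\rangle)-f(\langle x',\Theta_*\rangle)\le\Lambda\,(z(x)-z(x'))_+ .\tag{1}$$
We use one of two width functions:
$$\text{(G)}\quad w(x)=C\tau\iota\sqrt{VD},\qquad\qquad\text{(C)}\quad w(x)=C\sqrt{VM\iota}\,\|x-m\|_F .$$

**Lemma 3.1 (Index intervals).** For either width, $n\ge n_0=\lceil C\iota\rceil$ iid observations with action law $p$ give an estimate $\widehat z_n$ such that
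$$\mathbb E\,p\big\{x:|\widehat z_n(x)-z(x)|>w(x)/\sqrt n\big\}\le(KT)^{-4}.$$

Put $z_n^\pm=\widehat z_n\pm w/\sqrt n$. Given $\alpha\in(0,1/2]$, choose a level $h_n$ and a set $\mathcal U_n$ with
$$\{z_n^+>h_n\}\subseteq\mathcal U_n\subseteq\{z_n^+\ge h_n\},\qquad p(\mathcal U_n)=\alpha .$$
This is possible because $p$ is known and ties can be broken by the first coordinate.

### 3.2 T-LSTOR with Shortlists

Our policy, T-LSTOR, passes a shortlist of each menu to the following learner.

**Lemma 3.2 (Learning on lists).** Let $S_t\subseteq[K]$ be nonempty lists determined by the past and the current menu, with $\mathbb E|S_t|\le k$ for a known $k$. There is a rule choosing $a_t\in S_t$ such that
$$\mathbb E\sum_{t\le T}\Big(\max_{a\in S_t}f_{t,a}-f_{t,a_t}\Big)\le C\iota\sqrt{kVDT}.$$

**Algorithm 1 (T-LSTOR).** The inputs are the model bounds, a width $w$, a mass $\alpha$, and a cap $n_{\max}$. In the first $n_0$ rounds, use $S_t=\{1\}$ and record the observation. In each later round, let $n$ be the number of recorded observations and proceed as follows.

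1. Form $z_n^\pm$, $h_n$, and $\mathcal U_n$ from the recorded observations.
2. Check the event $\mathcal E_t=\{z_n^-(X_{t,a})\le h_n\text{ for all }a\ge2\}$.
3. If $\mathcal E_t$ holds and $n<n_{\max}$, *explore*: set $S_t=\{1\}$ and record this round's observation.
4. Otherwise, set $S_t=\{1\}\cup\{a:X_{t,a}\in\mathcal U_n\}$.
5. Choose from $S_t$ by Lemma 3.2, with $k=1+K\alpha$.

The decision to explore never inspects candidate 1. The recorded observations are therefore an initial segment of an iid sequence with action law $p$, and no selected-law score is needed.

### 3.3 Regret Analysis

**Theorem 3.3 (Shortlist regret).** Suppose that Assumption 2.1 holds and $\mu_*\ge\mu_{\min}$. For every $T\ge1$, T-LSTOR with the tuning of Appendix A.4 satisfies
$$\mathbb ER_T=\widetilde O\Big(\min\Big\{\tau\Lambda^{2/3}K^{1/6},\ \big(\varkappa\Lambda^2KN/D\big)^{1/3},\ K^{1/2}\Big\}\sqrt{VDT}\Big).$$

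**Proof idea.** Learning on the lists costs about $\sqrt{K\alpha DT}$. If $\mathcal E_t$ fails, the list contains an optimal candidate. If $\mathcal E_t$ has appreciable probability, regularity of $p$ forces $\|\Theta_*\|_F$ to be small, which makes exploration cheap. For width (G) and fixed $\tau$, exploration and omitted candidates together cost about $\Lambda\alpha^{-1/4}\sqrt{DT}$. Balancing the two costs gives $\alpha=(\Lambda^2/K)^{2/3}$. Appendix A contains the proof.

### 3.4 Lower Bounds

**Theorem 3.4 (Menu-size lower bounds).** There are universal constants $K_0,C,c$ with the following property. Let $A,B,L_f,\sigma>0$, and suppose that
$$K\ge K_0,\qquad D\ge\log^6K,\qquad\Lambda\ge100,\qquad T\ge(NK)^C\Big(1+\frac{\sigma^2}{L_f^2A^2B^2}\Big).$$

(a) Some admissible design with $\tau\le C$ satisfies
$$\mathfrak R_T(p)\ge\frac{c\,\sigma}{\log^9K}\min\{\Lambda^{2/3}K^{1/6},K^{1/2}\}\sqrt{DT}.$$

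(b) Some admissible design with $\varkappa\le C$ satisfies
$$\mathfrak R_T(p)\ge\frac{c\,\sigma}{\log^5K}\,K^{1/3}\sqrt{DT}.$$

The designs do not depend on $T$. Both bounds hold with $\mathcal N(0,\sigma^2)$ noise and a link disclosed to the learner. For matrices, and for tensors with equal slice caps, the design in (a) has $M\le C/A^2$ and $\kappa_X=1$.

**Proof idea.** A fraction $\alpha$ of the candidates, the *contenders*, lie on a flat part of the link. About one contender per menu crosses a small step and earns an extra reward $\delta$. Identifying it requires about $D$ units of information.

Collecting this information from contenders costs regret $K\alpha D/\delta$. The other informative candidates can be made worse by $\delta/\sqrt\alpha$ while the score moment stays bounded, so learning from them costs $\Lambda^2D/(\sqrt\alpha\,\delta)$. Not learning costs $T\delta$. Equating the three costs gives (a).

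Two rare *guard* types secure Condition 2.2. In every direction, one of them outranks all contenders with constant probability. For (b), we move the rare types as far out as a covariance bound permits. Appendix B contains the proof.

Theorems 3.3 and 3.4 together give the sharp rates.

**Corollary 3.5 (Optimal menu exponents).** Assume the hypotheses of Theorem 3.4. Fix $V/\sigma^2$ and a sufficiently large constant $C_0$. Then
$$\sup_{p:\ \tau\le C_0}\mathfrak R_T(p)=\widetilde\Theta\big(\sigma\min\{\Lambda^{2/3}K^{1/6},K^{1/2}\}\sqrt{DT}\big).$$
If $\Lambda$ and $N/D$ are also fixed, then
$$\sup_{p:\ \varkappa\le C_0}\mathfrak R_T(p)=\widetilde\Theta\big(\sigma K^{1/3}\sqrt{DT}\big).$$

The first rate also identifies the optimal dependence on the signal floor. It grows as $\mu_{\min}^{-2/3}$ and saturates once $\Lambda$ reaches $\sqrt K$. Since Theorem 3.3 uses only the base signal, the rest of Condition 2.2 improves neither worst-case rate.

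## 4 Conclusion

A polynomial dependence on the menu size is unavoidable in monotone single-index bandits, even with a regular design and a uniformly positive selected-design signal. The optimal exponent is $1/6$ under a sub-Gaussian certificate. It is $1/3$ under a covariance bound when $N/D$ is fixed.

**Limitations and future work.** T-LSTOR keeps weights on an exponentially large net, and its tuning uses the rank caps and $\mu_{\min}$. We do not know whether an efficient policy attains the same rates. Under a covariance bound with $D\ll N$, our bounds still differ by $\min\{(N/D)^{1/3},K^{1/6}\}$. The powers of $\tau$ and $\varkappa$ in Theorem 3.3 are not shown to be optimal. The hard instances use dependent entries and a link with a flat piece, so they give no lower bound for product designs or for links whose slope is bounded below.

---

**Roadmap.** Appendix A proves Lemmas 3.1 and 3.2 and Theorem 3.3. Appendix B constructs the hard instances, verifies the model conditions, and proves Theorem 3.4.

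## A Regret Proofs

We use three results of Liu et al. (2026), each valid in the model of Section 2 under Assumption 2.1.

- **(F1)** (Their Lemma D.1.) For two independent observations with action law $p$, the array $Z=\frac12(y_1-y_2)(S^p(X_1)-S^p(X_2))$ has mean $\mu_*\Theta_*$. It satisfies $\mathbb E\langle v,Z\rangle^2\le VM\|v\|_F^2$ for all $v$.
- **(F2)** (Their Lemma H.1.) From $n$ such pairs one can compute $\widehat\Theta$ such that, with probability at least $1-\delta$,
$$\|\widehat\Theta-\mu_*\Theta_*\|_F^2\le16VMD\log(2q(d_1+d_2)/\delta)/n.$$
- **(F3)** (Their Appendix E.2.) Every unit projection $\langle v,X\rangle$ has an absolutely continuous, compactly supported density $g$ with $\int_{g>0}(g')^2/g\le M$.

Let $\overline F(t)=\int_t^\infty g$. By (F3) and Cauchy–Schwarz, $g(t)=-\int_t^\infty g'\le\sqrt{M\overline F(t)}$. Hence
$$t\mapsto\sqrt{\overline F(t)}\quad\text{is }\tfrac12\sqrt M\text{-Lipschitz}.\tag{2}$$

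### A.1 Proof of Lemma 3.1

Form $\lfloor n/2\rfloor$ disjoint pairs.

For (G), take $\widehat z_n(x)=\langle x-m,\widehat\Theta\rangle$. By (F2), the error $E=\widehat\Theta-\mu_*\Theta_*$ has norm at most $C\sqrt{VMD\iota/n}$, except with probability $(KT)^{-5}$. For fixed $E$, the sub-Gaussian bound gives $|\langle x-m,E\rangle|\le C\nu\sqrt\iota\,\|E\|_F$ outside a set of $p$-mass $(KT)^{-5}$. The two bounds give the claim.

For (C), fix $x$. By (F1), the variables $\langle x-m,Z_j\rangle$ are iid with mean $z(x)$ and variance at most $VM\|x-m\|_F^2$. Let $\widehat z_n(x)$ be their median of means with $\Theta(\iota)$ blocks (see Bubeck et al., 2013). Chebyshev's inequality within blocks and Hoeffding's inequality across blocks bound the error by $w(x)/\sqrt n$, except with probability $(KT)^{-4}$. Now integrate over $x$. ∎

### A.2 Proof of Lemma 3.2

If $D>T$, the bound $r_t\le\sqrt{2V}$ suffices. Assume $D\le T$.

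**Centering.** Choose arbitrarily from the first $O(\iota)$ lists, and let $\bar y$ be the median reward. Each of these rewards lies within $L_fAB+2\sigma$ of $f(0)$ with conditional probability at least $3/4$. By Azuma's inequality, so does $\bar y$, except with probability $1/T$. These rounds and the exceptional event cost $O(\iota\sqrt V)$. Outside that event, $(y_t-\bar y)^2$ has conditional mean at most $V_1=9V$ for every later action.

**Experts.** By the singular value decomposition, slice $j$ of $\mathcal T_U\Theta$ is a product of two factors with $\rho_j$ columns, whose entries are bounded by $B$ and by $1$. There are at most $2D$ such entries in total. Round them to relative precision $(NKT)^{-C}$. This gives a set $\mathcal N$ with $\log|\mathcal N|\le CD\iota$ that approximates $\mathcal C$ within $B/T$ in entrywise $\ell_1$ norm.

Expert $\Theta\in\mathcal N$ recommends a maximizer of $\langle X_{t,a},\Theta\rangle$ over $a\in S_t$. Because $f$ is nondecreasing and Lipschitz, the expert nearest to $\Theta_*$ loses at most $2L_fAB$ in total against the best listed candidates.

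**Weights.** Start from equal weights. Let $P_t(a)$ be the share of weight recommending $a$, and draw $a_t\sim P_t$. Set $\theta=\sqrt{D/(V_1kT)}$, so that $\theta^2V_1\le1$. Multiply the weight of each expert recommending $a$ by $e^{\psi_t(a)}$, where
$$\psi_t(a)=\min\Big\{\frac{\theta(y_t-\bar y)\mathbf 1\{a=a_t\}}{P_t(a)},\,1\Big\}+\min\Big\{\frac{\theta^2V_1}{P_t(a)},\,1\Big\}.$$

Let $\mathbb E_t$ condition on the past and the current menu. Since $(x-1)_+\le\min\{x^2,|x|\}$, the second term covers the mean loss from clipping the first. Thus
$$\mathbb E_t\psi_t(a)\ge\theta(f_{t,a}-\bar y).$$
Also $\mathbb E_t\sum_aP_t(a)\psi_t(a)^2\le4\theta^2V_1|S_t|$. Using $e^x\le1+x+2x^2$ for $x\le2$, we obtain
$$\mathbb E_t\log\sum_aP_t(a)e^{\psi_t(a)}\le\theta\,\mathbb E_t(f_{t,a_t}-\bar y)+9\theta^2V_1|S_t| .$$

The final total weight is at least the weight of any one expert. Summing the last two displays therefore bounds the expected regret against that expert by $\theta^{-1}\log|\mathcal N|+9\theta V_1kT\le C\iota\sqrt{kVDT}$. ∎

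### A.3 The Cost of Shortlisting

Assume $16\iota/K\le\alpha\le1/2$. Define three constants as follows, where $\bar w^2=\mathbb E_pw^2$.

| Width | $w_0$ | $w_1$ | $\nu_0$ |
|---|---|---|---|
| (G) | $w$ | $w$ | $\nu\sqrt{2\log(2/\alpha)}$ |
| (C) | $4\bar w/\sqrt\alpha$ | $\sqrt{2K}\,\bar w$ | $\sqrt{2\lVert\Sigma\rVert_{\rm op}/\alpha}$ |

In both cases they have these properties:

- $p(w>w_0)\le\alpha/16$.
- $\mathbb E\max_aw(X_a)\le w_1$ for at most $K$ candidates whose densities are bounded by $2p$.
- $\nu_0^2\ge\|\Sigma\|_{\rm op}$, and $p(\langle v,x-m\rangle>\nu_0)\le\alpha/2$ for every unit $v$.

Put $W=w_0\nu_0\sqrt{M/\alpha}+w_1$ and $n_{\max}=Tw_0/W$. Define $\mathrm{Gap}_t=\max_{a\le K}f_{t,a}-\max_{a\in S_t}f_{t,a}$.

**Lemma A.1.** $\ \mathbb E\sum_t\mathrm{Gap}_t\le C\Lambda\sqrt{w_0WT}+C\iota\sqrt V$.

**Proof.** The first $n_0$ rounds cost $O(\iota\sqrt V)$. Events of probability $O(1/T)$ per round cost $O(\sqrt V)$ in total, and we discard them as they arise.

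Call $x$ *valid* if $z_n^-(x)\le z(x)\le z_n^+(x)$. By Lemma 3.1 and Markov's inequality, with probability at least $1-1/T$ the invalid points have mass at most $(KT)^{-2}$ for every $n\in[n_0,T]$. Fix a past at which this holds for the current $n$. Then all current candidates are valid, except with probability $1/T$.

Call $x$ *regular* if it is valid and $w(x)\le w_0$. Irregular points have mass at most $\alpha/8$. Put $\delta=2w_0/\sqrt n$ and $\beta=\mu_*\|\Theta_*\|_F$. A regular point of $\mathcal U_n$ has $z\ge h_n-\delta$, so
$$p(z\ge h_n-\delta)\ge7\alpha/8.\tag{3}$$
There are three kinds of rounds.

*The event $\mathcal E_t$ fails.* Some candidate has $z>h_n$. The candidate with the largest index then has $z_n^+>h_n$ and is listed. Hence $\mathrm{Gap}_t=0$.

*The event $\mathcal E_t$ holds and $n\ge n_{\max}$.* Every unlisted candidate has $z\le h_n$. Except with probability $e^{-7K\alpha/8}\le1/T$, the menu contains a regular point of $\mathcal U_n$. By (1),
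$$\mathrm{Gap}_t\le\Lambda\delta\le2\Lambda w_0/\sqrt{n_{\max}}.$$

*The round explores.* Suppose first that $\beta\ge4\delta\sqrt{M/\alpha}$. By (2) and (3),
$$\sqrt{p(z>h_n+\delta)}\ge\sqrt{7\alpha/8}-\delta\sqrt M/\beta\ge\sqrt{3\alpha/8}.$$
A regular point with $z>h_n+\delta$ has $z_n^->h_n$. Thus $p(z_n^->h_n)\ge\alpha/4$, and $\mathcal E_t$ has probability at most $e^{-(K-1)\alpha/4}\le1/T$.

Suppose instead that $\beta<4\delta\sqrt{M/\alpha}$. By (3) and the choice of $\nu_0$, we have $h_n\le\delta+\nu_0\beta$. On $\mathcal E_t$, with all candidates valid, (1) gives
$$\mathrm{Gap}_t\le\Lambda\Big(\delta+\nu_0\beta+\frac2{\sqrt n}\max_{a\ge2}w(X_{t,a})+|z(X_{t,1})|\Big).$$
Given $\mathcal E_t$, candidate 1 has law $p$, so $\mathbb E|z(X_{t,1})|\le\nu_0\beta$. The other candidates have density at most $2p$, because $p(z_n^-\le h_n)\ge1-\alpha$. Since $\nu_0\sqrt M\ge1$, the right side has conditional mean at most $C\Lambda W/\sqrt n$.

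Each value $n<n_{\max}$ occurs in at most one exploring round. These rounds therefore cost at most $C\Lambda W\sqrt{n_{\max}}$ in expectation. Add $2\Lambda w_0T/\sqrt{n_{\max}}$ and substitute $n_{\max}$. ∎

### A.4 Tuning and Proof of Theorem 3.3

Lemmas 3.2 and A.1 give
$$\mathbb ER_T=\widetilde O\big(\sqrt{K\alpha VDT}+\Lambda\sqrt{w_0WT}\big).\tag{4}$$

For (G), we have $w_0W=\widetilde O(\tau^3VD/\sqrt\alpha)$. At $\alpha_*=(\Lambda^2\tau^3/K)^{2/3}$, both terms of (4) are $\widetilde O(\tau\Lambda^{2/3}K^{1/6}\sqrt{VDT})$.

For (C), we have $\bar w^2\le C\iota\varkappa VN$. With $\chi=\varkappa\Lambda^2N/D$,
$$\Lambda^2w_0W=\widetilde O\Big(\chi VD\big(\sqrt\varkappa/\alpha^2+\sqrt{K/\alpha}\big)\Big).$$
Take $\alpha_*=\chi^{2/3}K^{-1/3}$. Since $\sqrt\varkappa\le\chi$, both terms of (4) are $\widetilde O((\chi K)^{1/3}\sqrt{VDT})$.

Use the width with the smaller $\alpha_*$, and set $\alpha=\max\{\alpha_*,16\iota/K\}$. Raising $\alpha_*$ in this way decreases the bounds on $w_0W$ and costs only logarithms in the first term of (4). If $\alpha>1/2$, replace the lists by $S_t=[K]$ throughout. Lemma 3.2 then gives $\widetilde O(\sqrt{KVDT})$, and $K\le2K\alpha$.

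In every case the regret is $\widetilde O(\sqrt{\min\{K\alpha_*,K\}\,VDT})$, as claimed. ∎

## B Lower-Bound Proofs

Put $\ell=\log K$ and $\varrho=\Lambda/100\ge1$. All estimates below hold once $K\ge K_0$. One construction proves both parts, with the following parameters.

| Part | $\lambda$ | $\Gamma$ | $\alpha$ |
|---|---|---|---|
| (a) | $1$ | $10$ | $\min\{(\varrho^2/K)^{2/3},\ \ell^{-8}\}$ |
| (b) | $K^{1/6}$ | $K^{1/2}$ | $K^{-1/3}$ |

Set
$$k=K\alpha,\qquad \Delta=\lambda/\ell^2,\qquad H=\Delta/\sqrt\alpha,\qquad G=\lambda H.$$
In both parts,
$$\Gamma\ge10\lambda,\qquad\alpha\le\ell^{-8},\qquad k\ge K^{1/3},\qquad H\ge\ell^2,\qquad k\sqrt\alpha\le\varrho^2\min\{\lambda^3,\Gamma\}.\tag{5}$$

Call a quantity *negligible* if it is at most $K^Ce^{-c\ell^2}$. Each of $\lambda,\Gamma,H,G,1/\Delta$ is bounded by a fixed power of $K$, so multiplying by them preserves negligibility.

### B.1 The Design

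The rank constraints admit a linear subspace of dimension $D$. If $d_1\ge d_2$, allow arbitrary entries in the first $\rho_j$ columns of transformed slice $j$; otherwise use rows. Take an orthonormal basis $E_0,\dots,E_s$ of this subspace, where $s=D-1$, and extend it to an orthonormal basis $E_0,\dots,E_{N-1}$. For matrices or equal caps, all $E_j$ can be coordinate arrays.

We specify a coordinate vector $x=(x_0,x')\in\mathbb R\times\mathbb R^{N-1}$. Let $u=(u_0,u')$ have iid entries with density proportional to $(1-t^2)^4$ on $(-1,1)$. This product density lies in $W^{1,1}$ and has score second moment $12I$ (Liu et al., 2026, Appendix B.2). Let $\zeta\in\{\pm1\}^{N-1}$ be uniform and independent of $u$. A candidate has one of four types, which can be read from $x_0$.

| Type | Probability | $x$ | Bound on entries of $x'$ |
|---|---|---|---|
| Bulk | $1-\alpha-2/K$ | $u$ | $1$ |
| Contender | $\alpha$ | $(4\lambda,\ \lambda\zeta/\ell)+\sqrt\alpha\,u$ | $2\lambda/\ell$ |
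| Upper guard | $1/K$ | $(\Gamma,\ 0)+u/\sqrt K$ | $1/\sqrt K$ |
| Lower guard | $1/K$ | $(-\Gamma,\ \lambda\zeta)+u/\sqrt K$ | $2\lambda$ |

**Design constants.** The density is a finite mixture $\sum_i\pi_ip_i$ of $W^{1,1}$ densities. Cauchy–Schwarz gives
$$\frac{(\partial_vp)^2}{p}\le\sum_i\pi_i\frac{(\partial_vp_i)^2}{p_i}.$$
For each type, the probability is at most the squared scale of $u$. The score moment is therefore at most $4\cdot12=48$.

The covariance has norm at most $C(1+\alpha\lambda^2+\Gamma^2/K)\le C$. Thus $\varkappa\le C$ in both parts.

In part (a), given the type, the coordinates are independent and lie within $2$ of their means. The conditional mean vectors lie on a segment of length $20$. Hoeffding's lemma gives $\nu^2\le104$, so $\tau\le C$.

The action is $X=\gamma\sum_jx_jE_j$. The choice $\gamma=A/(2\Gamma\sqrt N)$ meets the support bound and changes neither $\varkappa$ nor $\tau$. In part (a) with coordinate arrays, take $\gamma=A/12$ instead, which gives $M\le C/A^2$ and $\nu\le A$. From here on we describe all laws in the coordinates $x$.

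### B.2 Parameters and Link

For $\omega\in\mathbb R^s$, padded with zeros when necessary, define
$$\Theta_\omega=\frac\epsilon\gamma\Big(HE_0+\sum_{j=1}^s\omega_jE_j\Big),\qquad z_\omega(x)=Hx_0+\langle x',\omega\rangle .$$
Then $\langle X,\Theta_\omega\rangle=\epsilon z_\omega(x)$. Put $J=s/(2\ell^4)\ge\ell^2/4$, and choose $\epsilon$ by
$$L_f\epsilon\Delta=\sigma\sqrt{\frac{kJ}{40\,\ell^6T}}.\tag{6}$$
For $\|\omega\|\le2$, the horizon condition ensures that $\Theta_\omega\in\mathcal C$, and that $L_f\epsilon|\langle x',\omega\rangle|\le\sigma$ on the support.

Let $b$ be the upper $1/k$ quantile of the standard normal law, so $1\le b\le\sqrt{2\ell}$. Put $z_*=4G+\lambda b/\ell$. The link is $f(y)=L_f\epsilon\,\varphi(y/\epsilon)$, where $\varphi$ is continuous and piecewise linear, $\varphi(0)=0$, and
$$\varphi'=\begin{cases}1/\varrho&\text{within distance }2G\text{ of }-\Gamma H,\ 0,\text{ or }\Gamma H,\\ 0&\text{on }[3G,5G]\setminus[z_*,z_*+\Delta],\\ 1&\text{elsewhere.}\end{cases}$$
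The listed zones are disjoint because $\Gamma H\ge10G$. The link is nondecreasing, is $L_f$-Lipschitz, and does not depend on $\omega$.

**Typical candidates.** Fix $\|\omega\|\le2$. Call a candidate *typical* if $|\langle x',\omega\rangle|$ is at most $\ell$ times its entry bound in the table. By Hoeffding's inequality, atypical candidates have probability at most $2e^{-\ell^2/8}$, which is negligible.

A typical candidate has $|\langle x',\omega\rangle|\le2\lambda\ell\le G/2$. For a typical bulk candidate or guard, $z_\omega$ and $z_0$ therefore lie in the same zone of slope $1/\varrho$. For a typical contender, both lie in $[3G,5G]$.

**Hits and winners.** For a contender,
$$z_\omega=4G+\frac\lambda\ell\Big(\xi_\omega+\frac{u_0}\ell\Big),\qquad\xi_\omega=\Big\langle\zeta+\frac{\ell\sqrt\alpha}\lambda u',\ \omega\Big\rangle,\qquad\frac{\ell\sqrt\alpha}\lambda\le\ell^{-3}.$$
Call it a *hit* if $\xi_\omega>b-1/\ell$, and a *winner* if $\xi_\omega>b+2/\ell$. A contender that is not a hit has $z_\omega\le z_*$. A winner has $z_\omega\ge z_*+\Delta$. When $\omega=0$ there are no hits.

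### B.3 The Selected-Design Signal

**Lemma B.1.** For every $\|\omega\|\le2$, the pair $(\Theta_\omega,f)$ satisfies Condition 2.2.

**Proof.** The slope of $f$ at a typical non-contender is $L_f/\varrho=100\mu_{\min}$. It suffices to show that such a candidate is selected with probability at least $1/100$. For uniform selection this is immediate.

Fix a unit direction $v=(v_0,v')$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\langle v',\zeta\rangle\ge\|v'\|/2)\ge3/32$. Also $\langle v,u\rangle\ge0$ with probability $1/2$. Hence a single candidate is

- an upper guard with $\langle v,x\rangle\ge\Gamma v_0$, with probability at least $1/(2K)$;
- a lower guard with $\langle v,x\rangle\ge-\Gamma v_0+\lambda\|v'\|/2$, with probability at least $3/(64K)$.

By inclusion–exclusion, the menu contains both with probability at least $(1-e^{-1/2})(1-e^{-3/64})-o(1)>0.017$.

A contender has $x_0\in(0,\Gamma/2)$, so $x_0=(1-2t)\Gamma$ for some $t\in(1/4,1/2)$. The larger of the two guard scores is at least their average with weights $1-t$ and $t$. It is therefore at least
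$$x_0v_0+\lambda\|v'\|/8 .$$
If $v'\neq0$, the contender reaches this value only if $\langle v',x'\rangle\ge\lambda\|v'\|/8$. By Hoeffding's inequality, this has probability at most $e^{-\ell^2/512}$. If $v'=0$, one of the guards beats every contender outright.

A union bound over the menu removes these events and all atypical candidates at negligible cost. ∎

### B.4 Stability of the Hit Rate

Draw $\omega\sim\mathcal N(0,I_s/s)$, and let $p_c$ be the contender law. For a fixed contender, $\xi_\omega$ is a centered normal variable whose standard deviation is within $\ell^{-3}$ of $1$. Near $b$, the logarithm of the normal tail has derivative $O(\sqrt\ell)$. Consequently,
$$\frac1{2k}\le\mathbb P_\omega(\xi_\omega>b+j/\ell)\le\frac2k\qquad\text{for }|j|\le3.\tag{7}$$

**Lemma B.2.** Let $Q\le Kp_c$ be a measure that does not depend on $\omega$. Suppose that $Q(\xi_\omega>t)\le y$ with probability at least $1/2$ over $\omega$. Then, with probability at least $1-e^{-J}$,
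$$Q(\xi_\omega>t+1/\ell)\le y+K^{-2}.$$

**Proof.** A standard normal vector lies within distance $r$ of any set of measure at least $1/2$ with probability at least $1-e^{-r^2/2}$ (Borell, 1975). Hence, with probability at least $1-e^{-J}$, there is an $\omega'$ with $\|\omega-\omega'\|\le\ell^{-2}$ and $Q(\xi_{\omega'}>t)\le y$.

Under $p_c$, the vector defining $\xi$ has independent centered entries bounded by $2$. Hoeffding's inequality gives
$$Q(\xi_\omega-\xi_{\omega'}>1/\ell)\le Ke^{-\ell^2/8}\le K^{-2}.\qquad∎$$

**Winners are available.** We claim that $p_c(\text{winner})>1/(3k)$ with prior probability at least $1/2$. Otherwise, Lemma B.2 with $Q=p_c$ would give
$$\mathbb E_\omega\,p_c(\xi_\omega>b+3/\ell)\le\frac1{3k}+K^{-2}+e^{-J}<\frac1{2k},$$
contradicting (7).

Let $\Omega$ be the set of $\omega$ with $p_c(\text{winner})>1/(3k)$ and $\|\omega\|\le2$. Since $\mathbb P_\omega(\|\omega\|>2)\le1/4$, the set $\Omega$ has prior probability at least $1/4$.

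For $\omega\in\Omega$, a candidate is a winner with probability at least $1/(3K)$. Call a menu *favorable* if it contains a winner, no upper guard, and no atypical candidate. Then
$$\mathbb P(\text{favorable})\ge\Big(1-\frac1K\Big)^K-\Big(1-\frac4{3K}\Big)^K-o(1)\ge\frac1{10}.\tag{8}$$

### B.5 Proof of Theorem 3.4

Fix a policy, and let $\mathbf P^\omega$ be the law of the history under $\Theta_\omega$. Let $Q_t$ be the conditional law of the chosen candidate given $\mathcal F_{t-1}$. It is the same function of the history under every parameter. Since the choice is one of $K$ fresh candidates, $Q_t\le Kp$. Define
$$\mathrm{Cost}_t=\sum_{i\le t}\Big[G\,Q_i(\text{bulk})+\frac{\Gamma H}2\,Q_i(\text{lower guard})\Big],\qquad\mathrm{Hit}_t(\omega)=\sum_{i\le t}Q_i(\text{hit}).$$
Both processes are predictable and nondecreasing.

Let $t_*$ be the last $t\in\{0,\dots,T\}$ with $\mathrm{Cost}_t\le T\Delta$ and $\mathrm{Hit}_t(\omega)\le5T/k$. By predictability, $t_*$ is a stopping time, and the event
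$$\mathcal B_\omega=\{t_*<T,\ \mathrm{Cost}_{t_*+1}\le T\Delta\}$$
belongs to $\mathcal F_{t_*}$. On $\mathcal B_\omega$ we have $\mathrm{Hit}_T(\omega)>5T/k$. Off $\mathcal B_\omega$,
$$\mathrm{Hit}_T(\omega)\le5T/k\quad\text{or}\quad\mathrm{Cost}_T>T\Delta.\tag{9}$$

**Many hits are unlikely under the null.** Under $\mathbf P^0$, the history is independent of the prior draw $\omega$. Fix the history, and let $Q$ be the restriction of $T^{-1}\sum_tQ_t$ to contenders. It has mass at most one and satisfies $Q\le Kp_c$.

By (7) and Markov's inequality, $Q(\xi_\omega>b-2/\ell)\le4/k$ with probability at least $1/2$. Lemma B.2 then gives $\mathrm{Hit}_T(\omega)\le5T/k$, except with probability $e^{-J}$. Averaging over histories yields $\mathbb E_\omega\mathbf P^0(\mathcal B_\omega)\le e^{-J}$. We may therefore fix $\omega\in\Omega$ with
$$\mathbf P^0(\mathcal B_\omega)\le4e^{-J}.\tag{10}$$

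**Information before stopping.** Put $g=\varphi(z_\omega)-\varphi(z_0)$. For typical candidates, $|g|$ is at most

- $\ell/\varrho$ on the bulk;
- $2\lambda\ell/\varrho$ on lower guards;
- $\ell/\sqrt K$ on upper guards;
- $\Delta\,\mathbf 1\{\text{hit}\}$ on contenders.

Atypical candidates contribute negligibly to $\int g^2\,dQ_t$. This follows from Cauchy–Schwarz, since $|g|\le|\langle x',\omega\rangle|$, $Q_t\le Kp$, and $\mathbb E_p\langle x',\omega\rangle^4\le C\lambda^4$. The definition of $t_*$ now gives
$$\sum_{t\le t_*}\int g^2\,dQ_t\le\frac{\ell^2}{\varrho^2}\max\Big\{\frac1G,\frac{8\lambda^2}{\Gamma H}\Big\}T\Delta+\frac{\ell^2T}K+\frac{6T\Delta^2}k .$$

Because $1/H=\Delta\ell^4\sqrt\alpha/\lambda^2$, the first term equals
$$\frac{\ell^6\sqrt\alpha}{\varrho^{2}}\max\Big\{\frac1{\lambda^{3}},\frac8\Gamma\Big\}\,T\Delta^2,$$
which is at most $8\ell^6T\Delta^2/k$ by (5). The second term is at most $\ell^6T\Delta^2/k$, because $\Delta\ge\ell^{-2}$. By (6),
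$$\frac{L_f^2\epsilon^2}{\sigma^2}\sum_{t\le t_*}\int g^2\,dQ_t\le\frac{L_f^2\epsilon^2}{\sigma^2}\cdot\frac{10\,\ell^6T\Delta^2}k=\frac J4.\tag{11}$$

**Change of measure.** Only the rewards contribute to the likelihood ratio of $\mathbf P^\omega$ to $\mathbf P^0$. Under $\mathbf P^0$, its round-$t$ factor has conditional second moment
$$\int e^{(L_f\epsilon g/\sigma)^2}dQ_t\le\exp\Big(\frac{2L_f^2\epsilon^2}{\sigma^2}\int g^2\,dQ_t\Big),$$
where we used $L_f\epsilon|g|\le\sigma$. The squared likelihood ratio divided by the product of these predictable bounds is therefore a supermartingale.

By (11), the likelihood ratio stopped at $t_*$ has second moment at most $e^{J/2}$. Cauchy–Schwarz and (10) give
$$\mathbf P^\omega(\mathcal B_\omega)\le e^{J/4}\cdot2e^{-J/2}\le\tfrac12.\tag{12}$$

**Regret.** Let $\bar r_t=\mathbb E[r_t\mid\mathcal F_{t-1}]/(L_f\epsilon)$ under $\mathbf P^\omega$. On a favorable menu, any choice other than a hit loses at least $\Delta$ against the winner. By (8),
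$$\bar r_t\ge\Delta\big(\tfrac1{10}-Q_t(\text{hit})\big).$$

Outside an event of negligible probability, the menu contains a contender and all its candidates are typical. The function $\varphi$ has slope one on $[2G,3G]$ and on $[-\Gamma H+2G,-2G]$. The second interval has length at least $\Gamma H/2$. Hence
$$\bar r_t\ge G\,Q_t(\text{bulk})+\frac{\Gamma H}2\,Q_t(\text{lower guard})-\frac\Delta2 .$$

Sum these two inequalities over $t$ separately. Each alternative in (9) then implies $\sum_t\bar r_t\ge T\Delta/20$. By (12) and (6),
$$\mathbb ER_T\ge\frac{L_f\epsilon T\Delta}{40}\ge\frac{c\,\sigma\sqrt{kDT}}{\ell^5}.$$

Lemma B.1 shows that this instance belongs to the model. In part (a), $k=\min\{\varrho^{4/3}K^{1/3},K\ell^{-8}\}$. In part (b), $k=K^{2/3}$. Substituting these values proves both bounds. ∎
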